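# Inference for Time-Varying Nonparanormal Graphical Models without Temporal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for time-varying graphical models borrow information from nearby time points, and so they assume that the model changes slowly or rarely. We show that this assumption can be removed. We observe one $d$-dimensional nonparanormal vector per time point, and its latent correlation matrix may change arbitrarily at every step, subject to eigenvalue bounds. If a node has at most $s$ distinct neighbors during a window of $m$ observations, then its edges of constant sign can be detected from ranks at the rate
$$\sqrt{\frac{\log d}{m}}\,\Big(\log\frac{m}{\log d}\Big)^{(2s-1)/4}.$$
For fixed $s$ this rate is minimax optimal, including the power of the logarithm, and is attained in time quadratic in $d$. We also find the minimax rate for estimating a smooth edge when the rest of the network is arbitrarily rough. The required sample size is exponential in $s$. An extension covers elliptical tails and arbitrarily varying volatilities.

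## 1. Introduction

Lu, Kolar and Liu (2018) ask whether an edge of a high dimensional network is present during a period of time, when the data are non-Gaussian and no replicates are available. They answer this question for nonparanormal models in which every latent correlation is twice differentiable in time. The assumption is strong. It concerns the whole network rather than the edge under study, it excludes abrupt switching, and it cannot be verified from one observation per time point.

Without smoothness, existing estimators can converge to the wrong graph. Take $d=3$. At even times let the correlation matrix be the identity. At odd times let $\Sigma_{13}=\Sigma_{23}=\theta$ and $\Sigma_{12}=\theta^2$. Variables 1 and 2 are conditionally independent at every time. However, the averaged matrix has partial covariance $\theta^2/2-(\theta/2)^2=\theta^2/4$. The sine transform of the smoothed Kendall's tau gives the same value up to $O(\theta^4)$. Any consistent inversion of either matrix reports a false edge.

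It may seem that nothing can be done, since every observation brings its own unknown matrix. We show that for nodes of bounded degree the problem is almost as easy as the static one. There are four main results.

1. We construct edge tests with finite-sample level for every sequence of well-conditioned correlation matrices. They detect an edge that keeps its sign at the rate displayed in the abstract (Theorem 1 and Corollary 2).
2. If one edge is $\beta$-Hölder in time, we estimate it uniformly at the rate
$$\Big\{\frac{\log(dn)}{n}\log^{s-1/2}\frac{n}{\log(dn)}\Big\}^{\beta/(2\beta+1)},$$
with no regularity of any other entry (Theorem 3). For $\beta=2$, this is the rate that Lu et al. obtain for a fully smooth network, times a logarithmic factor.
3. Both rates are minimax optimal, logarithms included (Theorem 4). The dependence on the degree is exponential (Theorem 5). Neither the sign condition nor the bound on distinct neighbors can be dropped (Proposition 6).
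4. The tests extend to latent elliptical laws, such as the multivariate Cauchy, with arbitrarily varying scales (Theorem 7).

### 1.1 Related Literature

Zhou, Lafferty and Wasserman (2010), Kolar et al. (2010) and Lu et al. (2018) study smoothly varying graphs. Kolar and Xing (2012) treat piecewise constant models, and Xu, Chen and Wu (2019) combine jumps with smooth variation. Fattahi and Gómez (2021) handle one sample per time point under smoothness. The closest work without smoothness is Tran, Abramenko and Jung (2017). They allow arbitrary changes between blocks of Gaussian observations, including sign changes, but need more than $3s$ identically distributed observations in each block. Our blocks have length one and our marginal distributions are unknown.

Several ingredients come from other settings. Hessians of log-densities are used to learn non-Gaussian graphs by Baptista et al. (2021), where a missing edge makes an entry vanish everywhere. Our pooled distribution is not Markov to the graph, and we use its Hessian at one point only. Removing heterogeneous coefficients by localizing where their regressors vanish resembles the use of "stayers" by Graham and Powell (2012). Sinc kernels and Hermite polynomials give sharp logarithmic rates for Gaussian location mixtures (Kim, 2014; Kim and Guntuboyina, 2022). The search over supersets of a candidate neighborhood, and the use of correlation screening to shorten it, follow Bresler, Mossel and Sly (2013). Our priors use the duality between polynomial approximation and moment matching, as in Cai and Low (2011).

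### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, the Euclidean norm is $\|\cdot\|$, and $e_a$ is a coordinate vector. A *window* is a set of consecutive indices. Throughout, $s\ge2$, $\rho>1$, $d\ge 2s+1$ and
$$q=2s-1.$$
Unless stated otherwise, positive constants $c,C$ depend only on $(s,\rho)$ and, where relevant, on the Hölder parameters. The class $\mathcal H(\beta,M)$ consists of functions on $[0,1]$ whose derivative of order $D=\lceil\beta\rceil-1$ is $(\beta-D)$-Hölder with constant $M$.

## 2. Preliminaries

### 2.1 Arbitrarily Varying Nonparanormal Graphical Model

We observe $X_1,\dots,X_n\in\mathbb R^d$. As in Liu, Lafferty and Wasserman (2009), the latent vectors are $Y_i=(f_1(X_{i1}),\dots,f_d(X_{id}))$ for unknown strictly increasing functions $f_a$.

**Assumption 2.1** *Given $Y_1,\dots,Y_{i-1}$, the vector $Y_i$ is $N(0,\Sigma_i)$, where $\Sigma_i$ is a correlation matrix with eigenvalues in $[1/\rho,\rho]$.*

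No relation among the $\Sigma_i$ is assumed, and $\Sigma_i$ may depend on past observations. The model of Lu et al. is the special case $\Sigma_i=\Sigma(Z_i)$, after conditioning on the index variables and sorting them.

Let $\Omega_i=\Sigma_i^{-1}$. For a window $I$ of length $m$, the neighbors of $j$ are
$$N_j(I)=\{k\ne j:\ \Omega_{i,jk}\neq0\text{ for some }i\in I\}.$$
We measure departure from sparsity by
$$\eta_j(I)=\min_{N\subset[d]\setminus\{j\},\,|N|\le s}\ \frac1m\sum_{i\in I}\Big(\sum_{a\notin N\cup\{j\}}\Omega_{i,ja}^2\Big)^{1/2}.\tag{1}$$
This vanishes when $|N_j(I)|\le s$. A pair $(j,k)$ is *persistent with strength $\kappa$* on $I$ if the numbers $\Omega_{i,jk}$, $i\in I$, are all nonnegative or all nonpositive, and their average has absolute value at least $\kappa$. Such an edge may switch on and off in any pattern.

### 2.2 Identification at the Origin

Suppose for the moment that the $\Sigma_i$ are deterministic, and let $\bar p$ be the average of the latent densities over $I$. Each density has zero gradient at the origin, so
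$$-\nabla^2\log\bar p(0)=\frac{\sum_{i\in I}(\det\Omega_i)^{1/2}\,\Omega_i}{\sum_{i\in I}(\det\Omega_i)^{1/2}}.\tag{2}$$
Second moments average the covariance matrices, which destroys zeros of their inverses. The curvature at the origin averages the precision matrices, which preserves zeros and signs. Since $\bar p$ is analytic, the curvature of its low dimensional marginals can be estimated at almost the parametric rate.

## 3. Inferential Methods

Fix $\alpha\in(0,1)$ and a window $I=\{i_0+1,\dots,i_0+m\}$. Put $L=\log(d/\alpha)$, assume $m\ge eL$, and define
$$\varepsilon=\sqrt{L/m},\qquad b=\sqrt{12\rho\log(m/L)},\qquad r=\varepsilon\,\log^{q/4}(m/L).$$
Let $\widehat Y_{ia}=\Phi^{-1}(\operatorname{rank}(X_{ia})/(n+1))$, where the rank is taken among $X_{1a},\dots,X_{na}$.

### 3.1 A Score Localized at the Median

Fix $j\ne k$. For $S\subset[d]\setminus\{j,k\}$ with $|S|\le q$, put $T=S\cup\{j,k\}$ and
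$$\psi_S(y;\theta)=y_jy_k\exp\big(\theta y_jy_k-2\rho\|y_T\|^2\big)\prod_{a\in S}K_b(y_a),\qquad K_b(y)=\frac{\sin(by)}{\pi y}.\tag{3}$$
The kernel localizes at $y_S=0$. The factor $e^{\theta y_jy_k}$ cancels the interaction of $j$ and $k$ when $\theta$ equals their precision entry.

We fit a polynomial of degree $D$ over the window. Testing uses $D=0$. Let $t_i=(i-i_0)/m$ and $v(t)=(1,t,\dots,t^D)^\top$. Let $\mathcal P$ be a smallest $\varepsilon$-net, in supremum norm, of the polynomials of degree at most $D$ that are bounded by $\rho$ on $[0,1]$. Define
$$\widehat\Psi_S(p)=\frac1m\sum_{i\in I}\psi_S\big(\widehat Y_i;p(t_i)\big)v(t_i),\qquad \widehat p_S\in\arg\min_{p\in\mathcal P}\|\widehat\Psi_S(p)\|.$$

### 3.2 Unknown Neighborhoods

Form a *screening graph* by joining $a\ne a'$ when
$$\widehat c_{aa'}=\frac3m\sum_{i\in I}\exp\big(-\widehat Y_{ia}^2-\widehat Y_{ia'}^2\big)-1>2C_0\varepsilon,$$
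where $C_0$ is the constant in Lemma 9. Let $V_{jk}$ be the set of nodes other than $j,k$ within distance $q$ of $\{j,k\}$ in this graph. Screening serves only to save computation.

For numbers $x_S$ indexed by subsets of $V_{jk}$, define
$$x^-=\min_A\max_Bx_{A\cup B},\qquad x^+=\max_A\min_Bx_{A\cup B},\qquad \operatorname{Sel}(x)=\operatorname{median}\{0,x^-,x^+\},$$
where $A,B\subset V_{jk}$, $|A|\le s$ and $|B|\le s-1$. The estimator is
$$\widehat\Omega_{i,jk}=\operatorname{Sel}\big((\widehat p_S(t_i))_S\big).$$
For $D=0$ it does not depend on $i$, and we write it as $\widehat\Omega_{jk}(I)$.

### 3.3 Uniform Edge Presence Testing

For a set $\mathcal J$ of ordered pairs, consider
$$H_0:\ \Omega_{i,jk}=0\quad\text{for all }i\in I\text{ and }(j,k)\in\mathcal J.$$
Taking $\mathcal J$ to be the non-edges of a given graph yields the uniform hypothesis of Lu et al. We reject when $\max_{\mathcal J}|\widehat\Omega_{jk}(I)|>C_1r$, with $C_1$ as in Theorem 1.

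## 4. Theoretical Properties

### 4.1 Validity and Power of Tests

For $\Lambda\geq1$, define the interval of weighted time averages
$$\mathcal R_{jk}(I)=\Big\{\frac1m\sum_{i\in I}w_i\Omega_{i,jk}:\ \Lambda^{-1}\le w_i\le\Lambda,\ \ \frac1m\sum_{i\in I}w_i=1\Big\}.\tag{4}$$
It lies between the smallest and largest values of the edge. It is a single point if the edge is constant.

**Theorem 1** *There are constants $C_1,\Lambda$ such that, under Assumption 2.1, with probability at least $1-\alpha$,*
$$\operatorname{dist}\big(\widehat\Omega_{jk}(I),\mathcal R_{jk}(I)\big)\le C_1\{r+\eta_j(I)\}\qquad\text{for all }j\ne k.$$
*On the same event, all the estimates are computed in $O(nd\log n+d^2m(m/L)^{2s^2})$ operations.*

**Corollary 2** *Suppose $|N_j(I)|\le s$ for every $(j,k)\in\mathcal J$. The test of Section 3.3 has level $\alpha$. It has power at least $1-\alpha$ if some pair in $\mathcal J$ is persistent with strength greater than $2\Lambda C_1r$.*

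*Suppose further that every node has at most $s$ neighbors on $I$, and that all edges are persistent with strength $\kappa$. Then thresholding at $C_1r$ recovers the edges and their signs with probability at least $1-\alpha$, provided*
$$m\ge C\kappa^{-2}\log(d/\alpha)\,\log^{s-1/2}(e+1/\kappa).$$

Replacing $\alpha$ by $\alpha/n^2$ makes these statements simultaneous over all windows. The window can then be chosen after seeing the data, and no undersmoothing is needed.

### 4.2 Consistency of Estimation

Let $L_n=\log(dn)$ and
$$\bar r_n=\Big\{\frac{L_n}{n}\log^{q/2}\frac n{L_n}\Big\}^{\beta/(2\beta+1)},\qquad h=\bar r_n^{1/\beta},\qquad m_n=\lceil nh\rceil.$$
Partition $[n]$ into windows with lengths in $[m_n,2m_n]$. On each window use $D=\lceil\beta\rceil-1$ and $\alpha=1/(dn^2)$. Call $(j,k)$ *smooth* if $\Omega_{i,jk}=g(i/n)$ for some $g\in\mathcal H(\beta,M)$.

**Theorem 3** *Suppose Assumption 2.1 holds and $n\ge CL_n$. With probability at least $1-1/(dn)$, for every smooth pair $(j,k)$ and every window $I$ of the partition,*
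$$\max_{i\in I}|\widehat\Omega_{i,jk}-\Omega_{i,jk}|\le C\{\bar r_n+\eta_j(I)\}.$$

The theorem also covers the classical setting in which all entries are Hölder and row $j$ is $s$-sparse at every real time. Indeed, an entry with $D+1$ zeros in a window is $O(h^\beta)$ there by Rolle's theorem. The other entries are simultaneously nonzero at some time, so there are at most $s$ of them. Hence $\eta_j(I)\le C\bar r_n$.

### 4.3 Optimality of the Rates

The *total error* of a test is the sum of its worst-case errors of the two kinds. Call a smooth pair $(j,k)$ *regular* if $|N_j(I)|\le s$ for every window of length at most $2m_n$. All lower bounds below hold for independent observations with known $f$.

**Theorem 4** *(a) Let $m\ge C\log d$ and*
$$\delta=c\sqrt{\frac{\log d}m}\Big(\log\frac m{\log d}\Big)^{q/4}.$$
*There is a set $\mathcal J$ of pairs with the following property. Among models with $|N_j(I)|\le s$ for all $(j,k)\in\mathcal J$, every test of $H_0$ against the alternative that some pair in $\mathcal J$ has $\Omega_{i,jk}=-\delta$ for all $i\in I$ has total error at least $0.9$.*

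*(b) If $n\ge CL_n$, then*
$$\inf_{\widetilde\Omega}\ \sup\ \mathbb P\Big(\max_{(j,k)\ \mathrm{regular}}\ \max_{i\in[n]}|\widetilde\Omega_{i,jk}-\Omega_{i,jk}|\ge c\,\bar r_n\Big)\ge0.45,$$
*where the supremum is over models satisfying Assumption 2.1.*

For identically distributed data and bounded degree, the rate in (a) would be $\sqrt{\log d/m}$. Arbitrary time variation therefore costs exactly the factor $\log^{q/4}(m/\log d)$, up to constants.

The upper bounds restrict only the degree of the tested endpoint $j$, and Theorem 4 concerns the same class. In our construction the other nodes have at most $2s$ neighbors. If every node must have at most $s\ge4$ neighbors, the construction gives the exponent $(s-1)/4$. We do not determine the exact exponent for that smaller class.

The next result describes the dependence on $s$.

**Theorem 5** *There are $\kappa,c,C>0$, depending only on $\rho$, with the following property. Let $s\ge3$, and suppose every node has at most $s$ neighbors on $I$. Consider testing $\Omega_{i,12}=0$ for all $i\in I$ against $\Omega_{i,12}\ge\kappa$ for all $i\in I$. If $m\le ce^{cs}$, every test has total error at least $0.9$. If $m\ge e^{Cs}\log d$, there is a rank test with total error at most $0.1$.*

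**Proposition 6** *Let the matrices $\Sigma_i$ be drawn independently from a prior.*

*(a) There are two priors on $4\times4$ correlation matrices that give the same law of the data, such that $\Omega_{12}=0$ under one and $\Omega_{12}\neq0$ almost surely under the other.*

*(b) There is a prior under which $\Omega_{i,12}=0$ and each graph has only two edges, but the law of the data is at total variation distance $o(1)$ from a static model with a fixed nonzero $\Omega_{12}$ whenever $m=o(d)$.*

*All these matrices have eigenvalues in $[1/\rho,\rho]$.*

Thus an edge that changes sign can be invisible. Also, sparsity at each separate time cannot replace a bound on the number of distinct neighbors.

### 4.4 Heavy Tails and Varying Volatility

Lu et al. close by asking about heavy-tailed laws outside the nonparanormal family. Our approach covers a large class of them.

**Theorem 7** *Replace Assumption 2.1 by the following. The vectors $Y_i=\tau_iW_i$ are independent, and $W_i\sim N(0,\Sigma_i)$ for arbitrary deterministic covariance matrices with eigenvalues in $[1/\rho,\rho]$. The scalar $\tau_i>0$ is independent of $W_i$ and satisfies*
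$$\mathbb E\exp\{1/(\rho\tau_i^2)\}\le\rho,\qquad \mathbb P(\tau_i\le\rho)\ge1/\rho.$$
*Then there are rank statistics for which Corollary 2 holds, with the exponents $q/4$ and $s-1/2$ replaced by a constant $C$.*

The variances may now change at every step, and no moment of $Y_i$ is required. Every multivariate $t$ distribution is included once $\rho$ is large enough.

## 5. Discussion

For persistent edges at nodes of bounded degree, temporal smoothness of the rest of the network is worth only a power of a logarithm. Some temporal structure is still needed to see edges that change sign rapidly, to follow a rapidly changing set of neighbors, and to avoid a sample size exponential in the degree.

Our thresholds require upper bounds on $s$ and $\rho$. They are conservative, and we have not optimized their constants. A bootstrap calibration with asymptotically exact level would be useful in practice.

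## Appendix A. Proofs of the Upper Bounds

We write $\mathbb E_i$ for expectation given $Y_1,\dots,Y_{i-1}$. We use two standard inequalities.

* **Freedman (1975).** Suppose martingale differences are bounded by $B$ and their conditional variances sum to at most $V$. With probability at least $1-2e^{-x}$, all partial sums are at most $\sqrt{2Vx}+Bx$ in absolute value.
* **Dvoretzky–Kiefer–Wolfowitz (Massart, 1990).** The empirical distribution function of $n$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2nt^2}$.

For fixed $j,k$ and $T=S\cup\{j,k\}$, let
$$\omega_i^S=[(\Sigma_{i,TT})^{-1}]_{jk}.$$
The eigenvalue bounds give $|\omega_i^S|\le\rho/2$ and $|\Omega_{i,jk}|\le\rho/2$.

### A.1 Properties of the Score

**Lemma 8** *For $|\theta|\le\rho$,*
$$\big|\mathbb E_i\psi_S(Y_i;\theta)-w_i^S(\theta)(\theta-\omega_i^S)\big|\le C\varepsilon,$$
*where $c\le w_i^S\le C$ and $w_i^S$ is $C$-Lipschitz.*

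**Proof** Let $Q=(\Sigma_{i,TT})^{-1}$ and $\Gamma=Q+4\rho I-\theta(e_je_k^\top+e_ke_j^\top)$. Then $\Gamma\succeq Q$, and the eigenvalues of $\Gamma$ lie in $[3\rho,6\rho]$. The expectation equals $\int g(y)\prod_{a\in S}K_b(y_a)\,dy$, where
$$g(y)=(2\pi)^{-|T|/2}(\det Q)^{1/2}\,y_jy_k\,e^{-y^\top\Gamma y/2}.$$
The Fourier transform of $g$ is
$$\widehat g(t)=\Big(\frac{\det Q}{\det\Gamma}\Big)^{1/2}\big\{(\Gamma^{-1})_{jk}-(\Gamma^{-1}t)_j(\Gamma^{-1}t)_k\big\}e^{-t^\top\Gamma^{-1}t/2},$$
so $|\widehat g(t)|\le(1+\|t\|^2)e^{-\|t\|^2/(12\rho)}$.

Since $K_b(y)=(2\pi)^{-1}\int_{-b}^be^{\mathrm ity}dt$, the expectation is $(2\pi)^{-|S|}\int_{[-b,b]^S}\widehat g(0,0,t_S)\,dt_S$. Extending the integral to $\mathbb R^S$ changes it by at most $Ce^{-b^2/(24\rho)}=C\varepsilon$. By Fourier inversion, the extended integral is
$$\iint g(y_j,y_k,0)\,dy_j\,dy_k=\frac{(2\pi)^{-|S|/2}(\det Q)^{1/2}}{(\Gamma_{jj}\Gamma_{kk}-\Gamma_{jk}^2)^{3/2}}\,(\theta-Q_{jk}).$$
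The fraction is $w_i^S(\theta)$, and it has the stated properties. ∎

Define the population counterpart of $\widehat\Psi_S$ by
$$\Psi_S(p)=\frac1m\sum_{i\in I}w_i^S(p(t_i))\,\{p(t_i)-\omega_i^S\}\,v(t_i).$$
It is $C$-Lipschitz in $p$. Also put $c_{aa'}=m^{-1}\sum_{i\in I}\{(1-4\Sigma_{i,aa'}^2/9)^{-1/2}-1\}$.

**Lemma 9** *There is a constant $C_0$ such that, with probability at least $1-\alpha$,*
$$\|\widehat\Psi_S(p)-\Psi_S(p)\|\le Cr\quad\text{and}\quad|\widehat c_{aa'}-c_{aa'}|\le C_0\varepsilon$$
*for all $j\ne k$, $|S|\le q$, $p\in\mathcal P$ and $a\ne a'$.*

**Proof** Note that $b\ge1$, that $r\asymp\varepsilon b^{q/2}$, and that $\varepsilon b^l$ is bounded for every fixed $l$. Each event below has probability at least $1-\alpha/4$ when its constant is large enough.

*Step 1: latent observations.* Expanding $e^{\theta y_jy_k}$ gives $\psi_S(y;\theta)=\sum_{l\ge0}(\theta/4\rho)^l\psi_{S,l}(y)$. We have $4\rho|y_jy_k|\le2\rho\|y_T\|^2$ and $x^{l+1}e^{-x}\le(l+1)!$. Therefore
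$$|\psi_{S,l}(y)|\le(l+1)\prod_{a\in S}|K_b(y_a)|\le(l+1)b^q.$$
The conditional density of $Y_{i,S}$ is bounded and $\int K_b^2=b/\pi$, so $\mathbb E_i\psi_{S,l}(Y_i)^2\le C(l+1)^2b^q$.

Apply Freedman's inequality with $x=C(L+l)$, and take a union bound over $j,k,S,l$. All partial sums over $I$ of $\psi_{S,l}(Y_i)-\mathbb E_i\psi_{S,l}(Y_i)$ are then at most $C(l+1)^2mr$ in absolute value.

For $0\le l'\le D$, the function $(p(t)/4\rho)^lt^{l'}$ has supremum norm and total variation at most $C(l+1)4^{-l}$ on $[0,1]$. Summing by parts in $i$, and then summing over $l$, gives
$$\Big\|\frac1m\sum_{i\in I}\big\{\psi_S(Y_i;p(t_i))-\mathbb E_i\psi_S(Y_i;p(t_i))\big\}v(t_i)\Big\|\le Cr\quad\text{for all }p\in\mathcal P.$$

*Step 2: ranks.* Each $Y_{ia}$ is standard normal given the past, so $Y_{1a},\dots,Y_{na}$ are i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\max_{i,a}|\Phi(\widehat Y_{ia})-\Phi(Y_{ia})|\le C\varepsilon.\tag{5}$$

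View $\psi_S$ as a function of $u_a=\Phi(y_a)$, so that $\partial/\partial u_a=\phi(y_a)^{-1}\partial/\partial y_a$. For up to two derivatives, this change of variables contributes at most a polynomial times $e^{\|y_T\|^2}$. That is absorbed by the exponential factor in (3), which is at most $e^{-3\|y_T\|^2/2}$. Moreover $|K_b^{(l)}(y)|\le Cb^{l+1}/(1+b|y|)$ for $l\le2$. Hence second derivatives in $u$ are at most $Cb^{q+2}$, and first derivatives are at most $CbZ_S(y)$, where
$$Z_S(y)=\prod_{a\in S}\frac b{1+b|y_a|}.$$

The conditional density of $Y_{i,S}$ is at most $Ce^{-\|y_S\|^2/(2\rho)}$, so $\mathbb E_iZ_S(Y_i)\le C\log^q(e+b)$. Freedman's inequality gives $m^{-1}\sum_iZ_S(Y_i)\le C\log^q(e+b)+Cb^q\varepsilon$ for all $S$. By Taylor's theorem and (5), replacing $Y_i$ by $\widehat Y_i$ changes the averaged score by at most
$$C\varepsilon b\log^q(e+b)+C\varepsilon^2b^{q+2}\le Cr.$$
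Here we used $q\ge3$. Together with Step 1 and Lemma 8, this proves the first bound.

*Step 3: screening.* We have $3\,\mathbb E_ie^{-Y_{ia}^2-Y_{ia'}^2}=(1-4\Sigma_{i,aa'}^2/9)^{-1/2}$. The function $e^{-y^2}$ is bounded and Lipschitz in $\Phi(y)$. The second bound follows from Freedman's inequality and (5). ∎

### A.2 Selection of the Conditioning Set

Let $N$ attain the minimum in (1), and put $A^*=N\cap V_{jk}$.

**Lemma 10** *On the event of Lemma 9, the screening graph has degree at most $C/\varepsilon$. Moreover, if $B\subset V_{jk}$ and $|N\setminus\{k\}|+|B|\le q$, then $S=A^*\cup B$ satisfies*
$$\frac1m\sum_{i\in I}|\omega_i^S-\Omega_{i,jk}|\le C\{\varepsilon+\eta_j(I)\}.$$

**Proof** For $|x|\le1$ we have $2x^2/9\le(1-4x^2/9)^{-1/2}-1\le x^2$. So the time average of $\Sigma_{i,aa'}^2$ is at least $C_0\varepsilon$ on edges of the screening graph, and at most $C\varepsilon$ on non-edges. Since $\sum_{a'}\Sigma_{i,aa'}^2\le\rho$, the degree bound follows.

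Let $S'=(N\setminus\{k\})\cup B$ and $T'=S'\cup\{j,k\}$. Dropping the index $i$,
$$(\Sigma_{T'T'})^{-1}=\Omega_{T'T'}-\Omega_{T'T'^c}(\Omega_{T'^cT'^c})^{-1}\Omega_{T'^cT'}.\tag{6}$$
Hence the time average of $|\omega_i^{S'}-\Omega_{i,jk}|$ is at most $\rho^2\eta_j(I)$.

Let $S^\circ$ consist of the nodes of $S'$ joined to $\{j,k\}$ by a screening path inside $T'$. Such paths have length at most $q$, so $S^\circ\subset S\subset S'$. There is no screening edge between $T^\circ=S^\circ\cup\{j,k\}$ and $S'\setminus S^\circ$.

For $F\subset S'\setminus S^\circ$, the number $\omega_i^{S^\circ\cup F}$ is the $(j,k)$ entry of
$$(\Sigma_{T^\circ T^\circ}-\Sigma_{T^\circ F}\Sigma_{FF}^{-1}\Sigma_{FT^\circ})^{-1}.$$
It differs from $\omega_i^{S^\circ}$ by at most $\rho^3\sum_{a\in T^\circ,a'\in F}\Sigma_{i,aa'}^2$, whose time average is at most $C\varepsilon$. Apply this with $F=S\setminus S^\circ$ and with $F=S'\setminus S^\circ$. ∎

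**Lemma 11** *Let $\mathcal R$ be a compact interval, $A^*\subset V_{jk}$ and $\Delta\ge0$. Suppose one of the following holds.*

*(i) $|A^*|\le s-1$, and $\operatorname{dist}(x_{A^*\cup B},\mathcal R)\le\Delta$ for all $|B|\le s$.*

*(ii) $|A^*|\le s$, $\mathcal R\subset[-\Delta,\Delta]$, and $\operatorname{dist}(x_{A^*\cup B},\mathcal R)\le\Delta$ for all $|B|\le s-1$.*

*Then $\operatorname{dist}(\operatorname{Sel}(x),\mathcal R)\le3\Delta$.*

**Proof** Taking $A=A^*$ gives $x^-\le\max\mathcal R+\Delta$ and $x^+\ge\min\mathcal R-\Delta$.

In case (i), taking $B=A^*$ also gives $x^-\ge\min\mathcal R-\Delta$ and $x^+\le\max\mathcal R+\Delta$. The median lies between $x^-$ and $x^+$, so it is within $\Delta$ of $\mathcal R$.

In case (ii), the median is at most $\max(0,x^-)\le2\Delta$ and at least $\min(0,x^+)\ge-2\Delta$. ∎

### A.3 Proof of Theorem 1 and Corollary 2

Work on the event of Lemma 9 with $D=0$. The function $\Psi_S$ is Lipschitz and $\Psi_S(-\rho)<0<\Psi_S(\rho)$. So some point of $\mathcal P$ has $|\Psi_S|\le C\varepsilon$, and consequently $|\Psi_S(\widehat p_S)|\le Cr$. Dividing by the average of the weights $w_i^S(\widehat p_S)$ gives
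$$\Big|\widehat p_S-\frac1m\sum_{i\in I}w_i\omega_i^S\Big|\le Cr,$$
with weights $w_i$ as in (4) for a suitable constant $\Lambda$.

For the sets $S$ in Lemma 10, it follows that $\widehat p_S$ is within $C\{r+\eta_j(I)\}$ of $\mathcal R_{jk}(I)$. If $k\in N$, Lemma 11(i) applies. If $k\notin N$, every element of $\mathcal R_{jk}(I)$ is at most $\Lambda\eta_j(I)$ in absolute value, and Lemma 11(ii) applies. This proves the error bound.

Ranking and screening take $O(nd\log n+d^2m)$ operations. By Lemma 10, $|V_{jk}|\le C\varepsilon^{-q}$. Each pair $(j,k)$ therefore requires $O(\varepsilon^{-q^2})$ choices of $(A,B)$, at cost $O(m/\varepsilon)$ each. Since $q^2+1\le4s^2$, the running time follows.

For the corollary, $\mathcal R_{jk}(I)=\{0\}$ for an absent edge. For a persistent edge of strength $\kappa$, every element of $\mathcal R_{jk}(I)$ has the sign of the edge and absolute value at least $\kappa/\Lambda$. The stated sample size ensures $\kappa>2\Lambda C_1r$. ∎

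### A.4 Proof of Theorem 3

By a union bound, Lemma 9 holds on all windows of the partition with probability at least $1-1/(dn)$. On each window $L\asymp L_n$ and $\log(m/L)\asymp\log(n/L_n)$, so $r\asymp\bar r_n=h^\beta$.

Fix a window and a smooth pair, and put $\Delta=\bar r_n+\eta_j(I)$. A Taylor polynomial $p^*$ of degree $D$ satisfies $|p^*(t_i)-\Omega_{i,jk}|\le Ch^\beta$. It is bounded by $\rho$ on $[0,1]$ once $n/L_n$ is large, because $|\Omega_{i,jk}|\le\rho/2$.

For the sets $S$ in Lemma 10 we obtain $\|\Psi_S(p^*)\|\le C\Delta$. Approximating $p^*$ in $\mathcal P$ and using Lemma 9 gives $\|\Psi_S(\widehat p_S)\|\le C\Delta$. Using Lemma 10 once more,
$$\Big\|\frac1m\sum_{i\in I}w_i^S(\widehat p_S(t_i))\,\{\widehat p_S(t_i)-p^*(t_i)\}\,v(t_i)\Big\|\le C\Delta.$$
The weighted Gram matrix of the vectors $v(t_i)$ has smallest eigenvalue at least $c$. Hence $\|\widehat p_S-p^*\|_\infty\le C\Delta$.

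If $k\notin N$, the average of $|p^*(t_i)|$ is at most $C\Delta$. Equivalence of norms on polynomials of degree $D$ then gives $\max_{i\in I}|\Omega_{i,jk}|\le C\Delta$. In either case, Lemma 11 with $\mathcal R=\{\Omega_{i,jk}\}$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

We construct fluctuating neighbors that imitate a direct edge, except where all of them are close to zero. The main difficulty is that every matrix must have unit diagonal. In Sections B.1 and B.2, $q$ may be any integer at least 3.

### B.1 An Approximation Lemma

Let $|S|=q$, $V=S\cup\{k\}$ and $E=\binom{q+1}2$. Let $\mathcal C_\gamma$ be the cube of symmetric matrices $R$ on $V$ with unit diagonal and off-diagonal entries in $[-\gamma,\gamma]$. For small $\gamma$, let $\ell_R$ be the density of $N(0,R)$ relative to $N(0,I)$. We write $\|\cdot\|_\phi$ for the norm of $L^2(N(0,I))$.

**Lemma 12** *For every sufficiently small $\gamma>0$ there is $C=C(q,\gamma)$ with the following property. For each even $J\ge2$, there are signed measures $\nu_a$, $a\in S$, on $\mathcal C_\gamma$ whose total variations sum to at most $C^J$ and which satisfy*
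$$\Big\|x_k-\sum_{a\in S}x_a\int\ell_R\,d\nu_a(R)\Big\|_\phi\le CJ^{-q/4}.$$

**Proof** Let $h_\mu$ denote the orthonormal multivariate Hermite polynomials. Call $\lambda\in\mathbb N^V$ *graphical* if it is the degree sequence of a loopless multigraph on $V$. By Hakimi (1962), this holds exactly when $|\lambda|=\sum_a\lambda_a$ is even and $2\max_a\lambda_a\le|\lambda|$.

*Step 1: a small polynomial with value one at the origin.* Let $\mathcal A$ be the set of $\mu\in\mathbb N^S$ whose coordinates are even and lie in $[J,2J]$. Put
$$P=\frac1{|\mathcal A|}\sum_{\mu\in\mathcal A}\frac{h_\mu}{h_\mu(0)}.$$
In one dimension, $h_{2l}(0)^2=4^{-l}\binom{2l}l\asymp(l+1)^{-1/2}$. Since $|\mathcal A|\ge(J/2)^q$, orthonormality gives
$$\|x_kP\|_\phi^2=\|P\|_\phi^2\le CJ^{-q/2}.\tag{7}$$

*Step 2: telescoping through graphical indices.* Suppose $\mu\in\mathbb N^S$ has even coordinates and $\mu_a\ge2$. The three-term recurrence for Hermite polynomials gives
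$$x_k\Big\{\frac{h_\mu}{h_\mu(0)}-\frac{h_{\mu-2e_a}}{h_{\mu-2e_a}(0)}\Big\}=\frac{x_a\,h_{\mu-e_a+e_k}}{\sqrt{\mu_a}\,h_\mu(0)}.\tag{8}$$
Start from $\mu\in\mathcal A$, and repeatedly subtract 2 from a largest coordinate $a$ until reaching zero. We claim that $2\max\mu\le|\mu|+2$ throughout, and that every index $\mu-e_a+e_k$ encountered is graphical.

The inequality holds at the start because $q\ge3$. There are two cases at each step.

* If the maximum is attained twice, then $2\max\mu\le|\mu|$. This implies both that $\mu-e_a+e_k$ is graphical and that the inequality is preserved.
* Otherwise, by parity, all other coordinates are at most $\mu_a-2$. Then $\mu-e_a+e_k$ has maximum $\mu_a-1\le|\mu|/2$, so it is graphical. The next index has maximum $\mu_a-2\le(|\mu|-2)/2$, so the inequality is preserved.

Summing (8) along these paths and averaging over $\mathcal A$ gives
$$x_k-x_kP=\sum_{a\in S}\sum_\lambda z_{a\lambda}\,x_ah_\lambda,\qquad\sum_{a,\lambda}|z_{a\lambda}|\le CJ^{1+q/4}.\tag{9}$$
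Each $\lambda$ here is the degree sequence of a multigraph with at most $J'=qJ$ edges.

*Step 3: graphical indices as signed mixtures.* The Kibble–Slepian formula (Slepian, 1972) states that, for small $\gamma$,
$$\ell_R=\sum_Gc_GR^Gh_{\deg G},\qquad R^G=\prod_{a<a'}R_{aa'}^{G_{aa'}},\qquad c_G^2=\prod_{a\in V}\frac{(\deg_aG)!}{\prod_{a'\ne a}G_{aa'}!}.$$
The sum is over loopless multigraphs $G$ with edge multiplicities $G_{aa'}$.

Suppose $G$ has $l$ edges. Then $1\le c_G\le q^l$, since $c_G^2$ is a product of multinomial coefficients. Also $\|x_ah_{\deg G}\|_\phi\le\sqrt{2l+1}\le2^l$. There are at most $E^l$ such multigraphs. Thus, if $2qE\gamma\le1/2$, the terms of $x_a\ell_R$ with more than $2J'$ edges have total norm at most $(2qE\gamma)^{2J'}$.

A polynomial of degree $l$ bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^l$ on the complex unit disc, by Bernstein's ellipse inequality. Its coefficients are therefore at most $3^l$. Apply this in each of the $E$ variables. If $G$ has at most $J'$ edges, the functional "coefficient of $R^G$, divided by $c_G$" has norm at most $(9^E/\gamma)^{J'}$ on polynomials of total degree at most $2J'$, with the supremum norm on $\mathcal C_\gamma$.

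By the Hahn–Banach and Riesz theorems, this functional is integration against a signed measure $\nu_G$ of at most that total variation. Hence
$$\Big\|x_a\Big(h_{\deg G}-\int\ell_R\,d\nu_G\Big)\Big\|_\phi\le(4q^2E^29^E\gamma)^{J'}\le2^{-J'}$$
for small $\gamma$. Substituting these approximations in (9) and using (7) proves the lemma. ∎

### B.2 Two Priors

Split $S$ into disjoint sets $S_0$ and $S_1$, and add a node $j$.

**Lemma 13** *For $0<\delta\le c$, there are priors $\Pi_0^\delta,\Pi_1^\delta$ on correlation matrices indexed by $V\cup\{j\}$, with eigenvalues in $[1/\rho,\rho]$, such that:*

* *under $\Pi_0^\delta$, the neighbors of $j$ lie in $S_0$, so that $\Omega_{jk}=0$;*
* *under $\Pi_1^\delta$, the neighbors of $j$ lie in $S_1\cup\{k\}$, and $\Omega_{jk}=-\delta$;*
* *the resulting Gaussian mixtures satisfy $\chi^2(P_1\|P_0)\le C\delta^2\log^{-q/2}(1/\delta)$.*

**Proof** For $R\in\mathcal C_\gamma$ and $u\in\mathbb R^V$, let
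$$Y_V\sim N(0,R),\qquad Y_j\mid Y_V\sim N(\sigma^2u^\top Y_V,\sigma^2),\qquad\text{where }\sigma^2+\sigma^4u^\top Ru=1.$$
This Gaussian law has unit variances and $\Omega_{jV}=-u^\top$. Its eigenvalues lie in $[1/\rho,\rho]$ when $\gamma$ and $\|u\|$ are small. Its density $\ell_{R,u}$ relative to $N(0,I)$ is a smooth $L^2$-valued function of $(R,u)$ near $(I,0)$. Therefore, uniformly in $R$,
$$\|\ell_{R,u}-\ell_R-x_j(u^\top x_V)\ell_R\|_\phi\le C\|u\|^2.\tag{10}$$

Take the measures of Lemma 12. Choose a probability measure $\pi$ on $\mathcal C_\gamma$ with $\sum_a|d\nu_a/d\pi|\le C^J$, and let $\zeta=J^{-q}$. Draw $(R,g)$ as follows.

* With probability $1-\zeta$, set $R=I$ and $g=0$.
* With probability $\zeta$, draw $R\sim\pi$ and set $g_a=\zeta^{-1}(d\nu_a/d\pi)(R)$.

Then $\mathbb E[g_a\ell_R]=\int\ell_R\,d\nu_a$ and $\|g\|\le J^qC^J$. Define the priors by
$$\Pi_0^\delta:\ u=\delta\sum_{a\in S_0}g_ae_a,\qquad\qquad\Pi_1^\delta:\ u=\delta e_k-\delta\sum_{a\in S_1}g_ae_a.$$
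Choose $J=2\lfloor c'\log(1/\delta)\rfloor$, with $c'$ so small that $\delta(1+J^qC^J)^2\le J^{-q/4}$. Then $\|u\|^2\le\delta J^{-q/4}$, and the first two properties hold.

Let $\bar\ell_0,\bar\ell_1$ be the mixture densities relative to $N(0,I)$. By (10), up to an error of norm $C\delta J^{-q/4}$,
$$\bar\ell_1-\bar\ell_0=\delta x_j\Big\{x_k\,\mathbb E\ell_R-\sum_{a\in S}x_a\int\ell_R\,d\nu_a\Big\}.$$
Since $\|x_k(\mathbb E\ell_R-1)\|_\phi\le C\zeta$, Lemma 12 gives $\|\bar\ell_1-\bar\ell_0\|_\phi\le C\delta J^{-q/4}$. Finally $\bar\ell_0\ge1-\zeta\ge1/2$, so $\chi^2(P_1\|P_0)\le2\|\bar\ell_1-\bar\ell_0\|_\phi^2$. ∎

### B.3 Completion of the Proof

Take $|S_0|=s$ and $|S_1|=s-1$. Divide the nodes into $\lfloor d/(2s+1)\rfloor$ independent blocks, leaving any remaining nodes isolated. Let $\mathcal J$ contain the pair $(j,k)$ of each block.

A *cell* is one block during one active window. Under the null prior, every cell draws its matrix at time $i$ independently from $\Pi_0^{\delta_i}$. Under the alternative prior, one of the $H$ cells, chosen uniformly, uses $\Pi_1^{\delta_i}$ instead. We use the identity matrix outside the cells and whenever $\delta_i=0$.

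By independence, the chi-square divergence between the two laws of the data is at most
$$H^{-1}\Big\{\exp\Big(C\sum_i\delta_i^2\log^{-q/2}(1/\delta_i)\Big)-1\Big\},$$
where the sum runs over one window. If this window has length $m$ and $\delta_i\le\delta$, the divergence is at most $1/25$ provided
$$Cm\delta^2\log^{-q/2}(1/\delta)\le\log(1+H/25).\tag{11}$$
The total variation distance is then at most $0.1$, and every test has total error at least $0.9$.

*Part (a).* Use the single window $I$ and $\delta_i=\delta$. We have $\log(1+H/25)\ge c\log d$ and $\log(1/\delta)\ge c\log(m/\log d)$. So (11) holds when the constant in $\delta$ is small. For the remark following the theorem, take $|S_0|=s-1$ and $S_1=\emptyset$, so that each block has $s+1$ nodes.

*Part (b).* Use $\lfloor n/(3m_n)\rfloor$ active windows of length $m_n$, separated by gaps of length $2m_n$. Let $\varphi:[0,1]\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to 1 on $[1/3,2/3]$. Put $\delta=c\bar r_n$ and $\delta_i=\delta\varphi(t_i)$.

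For small $c$, all pairs in $\mathcal J$ are smooth under both priors. They are regular, because a window of length $2m_n$ meets at most one active window. Moreover
$$\log(1+H/25)\ge c\{\log d+\log(n/L_n)\}\ge c'L_n,$$
so (11) holds for a small enough constant in $\delta$. An estimator with error below $\delta/2$, with probability above $0.55$ uniformly over the models, would give a test with total error below $0.9$. This proves (b). ∎

## Appendix C. Proof of Theorem 5 and Proposition 6

### C.1 Two Mixtures That Coincide

Let $p$ be even. Let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^p$. Independently, let $\mathsf J$ be a Haar-distributed orthogonal conjugate of a fixed skew-symmetric orthogonal matrix. Put
$$O=\xi I+\sqrt{1-\xi^2}\,\mathsf J.$$
This matrix is orthogonal and $O+O^\top=2\xi I$. For a fixed unit vector $x$, the vector $\mathsf Jx$ is uniform on the unit sphere of $x^\perp$. Hence $Ox$ is uniform on the unit sphere of $\mathbb R^p$.

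Let $u_\pm=(e_1\pm e_2)/\sqrt2$, $F=I-2u_+u_+^\top$ and $\gamma=(1-1/\rho)/2$. Consider
$$\Sigma=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix},\qquad B=B_0:=\gamma(I+O)\quad\text{or}\quad B=B_1:=\gamma(I+FO).$$
Both choices give correlation matrices with eigenvalues in $[1/\rho,\rho]$. The characteristic function of the mixture at $(y,x)$ depends only on the law of $Bx$. Since $FOx$ and $Ox$ have the same law, the two Gaussian mixtures are identical. For $p=2$ this is an instance of the mean value theorem of Ásgeirsson (1937).

The upper left block of $\Omega$ is $(I-BB^\top)^{-1}$. For $B_0$ it is a multiple of the identity, so $\Omega_{12}=0$.

For $B_1$, put $t=2\gamma^2$ and $a=1-t$. On the plane with orthonormal basis $(u_+,\mathsf Ju_+)$,
$$I-B_1B_1^\top=aI-t\begin{pmatrix}-\xi&\sqrt{1-\xi^2}\\ \sqrt{1-\xi^2}&\xi\end{pmatrix}.$$
On the orthogonal complement it equals $(a-t\xi)I$. Let $\lambda=u_-^\top\mathsf Ju_+$. Subtracting the quadratic forms of the inverse at $u_+$ and $u_-$ gives
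$$2\Omega_{12}=\frac{a-t\xi}{a^2-t^2}-\lambda^2\frac{a+t\xi}{a^2-t^2}-\frac{1-\lambda^2}{a-t\xi}.\tag{12}$$

### C.2 Proof of Theorem 5

*Lower bound.* At $\xi=\lambda=0$, the right side of (12) equals $t^2/\{a(a^2-t^2)\}>0$. So there are $\kappa,\delta_0>0$, depending only on $\rho$, such that $\Omega_{12}\ge\kappa$ whenever $|\xi|,|\lambda|\le\delta_0$.

The variables $\xi$ and $\lambda$ are coordinates of uniform unit vectors in dimensions $p$ and $p-1$. By the spherical cap bound, this event fails with probability at most $4e^{-(p-1)\delta_0^2/2}$.

Take $p=2\lfloor(s+1)/4\rfloor$, so that all degrees are at most $2p-1\le s$, and leave the other nodes isolated. Draw the matrices independently over $I$. Conditioning the second prior on the event above, at all $m$ times, changes the law of the data by at most $4me^{-(p-1)\delta_0^2/2}$ in total variation. This is at most $0.1$ when $m\le ce^{cs}$.

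*Upper bound.* In this part, $O(\cdot)$ depends only on $\rho$. Take $D=0$ and $V_{12}=[d]\setminus\{1,2\}$. Replace the product kernel in (3) by
$$(2\pi)^{-|S|}\int_{\|t\|\le b}e^{\mathrm it^\top y_S}\,dt.$$
The proof of Lemma 8 shows that the weights, their reciprocals and their Lipschitz constants are at most $e^{O(s)}$. It also bounds the bias by $e^{O(s)-b^2/(24\rho)}$.

Let $\underline w=e^{-O(s)}$ be a lower bound for the weights, and put $\Delta=\kappa\underline w/50$. Choose $b^2=O(s)$ so that the bias is at most $\Delta$. Choose a grid of $e^{O(s)}$ values of $\theta$ on which $\min|\Psi_S|\le\Delta$.

The ball of radius $b$ in $\mathbb R^S$ has volume at most $e^{b^2}\pi^s$. So the score is bounded and Lipschitz in $(\Phi(y_a))_a$, with constants $e^{O(s)}$. By Freedman's inequality, a union bound and (5), the stochastic error is at most $e^{O(s)}\sqrt{\log d/m}\le\Delta$ with probability $0.95$.

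On this event $|\Psi_S(\widehat p_S)|\le5\Delta$. For every $S\supset N_1(I)\setminus\{2\}$, the estimate $\widehat p_S$ is therefore within $\kappa/10$ of a convex combination of the $\Omega_{i,12}$. By Lemma 11, thresholding at $\kappa/2$ gives the correct decision. ∎

### C.3 Proof of Proposition 6

For (a), take $p=2$ in Section C.1. Then $\lambda^2=1$, and (12) gives $\Omega_{12}=-t\xi/(a^2-t^2)$, which is nonzero almost surely.

For (b), fix a small $\theta>0$. Let $P_*$ be the Gaussian law whose only nonzero correlation is $\Sigma_{12}=\theta^2$. For $a\ge3$, let $P_a$ have in addition $\Sigma_{1a}=\Sigma_{2a}=\theta$. The graph of $P_a$ is the path $1-a-2$.

Under $P_*$, the likelihood ratios $dP_a/dP_*$ have bounded second moments. Given $(Y_1,Y_2)$, they are independent with mean one. Hence their uniform mixture has chi-square divergence at most $C/(d-2)$ from $P_*$. Tensorizing over the $m$ times proves the claim. ∎

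## Appendix D. Proof of Theorem 7

Define
$$F_a(y)=\frac1n\sum_{i=1}^n\mathbb P(Y_{ia}\le y)-\frac12,\qquad U_{ia}=F_a(Y_{ia}),\qquad\widehat U_{ia}=\frac{\operatorname{rank}(X_{ia})}{n+1}-\frac12.$$
Apply Hoeffding's inequality on a grid of $\varepsilon$-quantiles of the pooled distribution, and use monotonicity. With probability at least $1-\alpha/2$,
$$\max_{i,a}|\widehat U_{ia}-U_{ia}|\le C\varepsilon\sqrt{\log(m/L)}.\tag{13}$$

*Analyticity.* For complex $y$ with $\|y\|\le1/\rho$, the Gaussian density of $Y_{i,T}$ given $\tau_i$ has modulus at most $C\tau_i^{-|T|}e^{1/(2\rho\tau_i^2)}$. This has bounded expectation. So the density of $Y_{i,T}$ is holomorphic and bounded on that ball, and the same is true of each $F_a$.

The function $F_a$ is odd, and $F_a'(0)\ge c$ because $\mathbb P(\tau_i\le\rho)\ge1/\rho$. By the holomorphic inverse function theorem, there is a constant $c_0$ such that the density $g_i$ of $U_{i,T}$ extends holomorphically, with bound $C$, to the polydisc of radius $4c_0$.

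*The statistic.* Let $J=\lceil\log(m/L)\rceil$, and let $P_l$ be the orthonormal polynomials for the weight $1-u^2$ on $[-1,1]$. Put
$$K(u)=c_0^{-1}\big(1-u^2/c_0^2\big)_+\sum_{l\le J}P_l(0)P_l(u/c_0),\qquad\chi(u)=u\,(c_0-|u|)_+.$$
Integrating a polynomial of degree at most $J$ against $K$ returns its value at zero. The supremum norm and Lipschitz constant of $K$ are at most $CJ^C$. Define
$$x_S=-\frac1m\sum_{i\in I}\chi(\widehat U_{ij})\chi(\widehat U_{ik})\prod_{a\in S}K(\widehat U_{ia}),$$
and use $\operatorname{Sel}(x)$ with $V_{jk}=[d]\setminus\{j,k\}$.

By Cauchy's estimates, truncating the Taylor series of $g_i$ at degree $J$ in each variable of $S$ gives error at most $C4^{-J}\le C\varepsilon$ on $[-c_0,c_0]^T$. Combine this with (13) and Hoeffding's inequality. With probability at least $1-\alpha$, every $x_S$ is within $C\varepsilon J^C$ of the time average of
$$-\iint\chi(u_j)\chi(u_k)\,g_i(u_j,u_k,0)\,du_j\,du_k.\tag{14}$$

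*The target.* Let $Q=(\Sigma_{i,TT})^{-1}$. Change variables to $(y_j,y_k)$, and use that $\chi\circ F_j$ is odd. Then (14) equals a factor in $[c,C]$ times
$$\iint\chi(F_j(y_j))\chi(F_k(y_k))\,\mathbb E\Big[\tau_i^{-|T|}e^{-(Q_{jj}y_j^2+Q_{kk}y_k^2)/(2\tau_i^2)}\sinh\frac{Q_{jk}y_jy_k}{\tau_i^2}\Big]dy_j\,dy_k.$$
The integrand has bounded support and has the sign of $Q_{jk}$.

The integral is at most $C|Q_{jk}|$ in absolute value. This follows from $|\sinh x|\le|x|e^{|x|}$, the positive definiteness of $Q$, and the bounded moments of $1/\tau_i$. It is at least $c|Q_{jk}|$ in absolute value, because $|\sinh x|\ge|x|$ and, by Markov's inequality, $\mathbb P(c\le\tau_i\le\rho)\ge1/(2\rho)$. Thus (14) equals $w_iQ_{jk}$ with $\Lambda^{-1}\le w_i\le\Lambda$.

If $S\supset N_j(I)\setminus\{k\}$, then $Q_{jk}=\Omega_{i,jk}$ by (6). Apply Lemma 11 with $A^*=N_j(I)\setminus\{k\}$ and
$$\mathcal R=\Big\{\frac1m\sum_{i\in I}w_i\Omega_{i,jk}:\ \Lambda^{-1}\le w_i\le\Lambda\Big\}.$$
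The proof of Corollary 2 now applies with $r$ replaced by $\varepsilon J^C$. ∎
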